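# Capturing Dense Sets in Single Clusters: Sharp Thresholds for Conductance and Triangle Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense subgraph discovery aims to summarize a graph by a family of dense clusters. A good summary should not shatter the dense sets that the graph contains. Say that a family *captures* a set if one cluster contains a constant fraction of it. Basu et al. capture regularly triangle-rich (RTR) sets under a separation assumption, and point out that overlaps between such sets obstruct a general guarantee.

We determine where this obstruction begins. Every graph has one family of disjoint dense clusters that captures every set of constant edge density whose conductance is at most $3/4-\varepsilon$. Every graph also has a disjoint family of RTR clusters that captures every set whose degrees are comparable to its size and which internally closes at least a $1/16+\varepsilon$ fraction of its wedges. Both constants are optimal. If a vertex may join $k$ clusters, the optimal constants are $1-1/(4k)$ and $1/(16k^2)$.

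In particular, all $0.38$-RTR sets can be captured at once by disjoint clusters, with no separation assumption. This fails for $\alpha$-RTR sets when $\alpha<0.361$. With two clusters per vertex, the threshold for $\alpha$ is exactly $1/4$. For fixed $\varepsilon$, the RTR families are found in expected time linear in the graph size plus the time to list triangles.

## 1 Introduction

Large networks are sparse overall but contain many small dense regions. A common way to report these regions is a family of disjoint dense clusters. The regions themselves need not be disjoint, so any such family has to settle competing claims on vertices.

Basu, Paul-Pena, Qian, Seshadhri, Huang and Subbian [1] study this task through *$\alpha$-regularly triangle-rich* ($\alpha$-RTR) sets. These have triangle density at least $\alpha$, and their degrees are within a factor $1/\alpha$ of their size. The algorithm of [1] outputs disjoint RTR clusters whose *union* contains a constant fraction of every $\alpha$-RTR set. That fraction may be scattered over many clusters, in which case the set has not been discovered in any useful sense. To place a constant fraction in *one* cluster, they assume that the set is well separated, meaning that each edge touching it has few triangles leaving it.

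They also remark that no such guarantee is possible in general, and illustrate the difficulty with overlapping $1/2$-RTR cliques. The remark is correct for small $\alpha$. We will see that it does not hold at $\alpha=1/2$ or $\alpha=0.8$, the values that [1] names as typical. So there is a threshold.

*How cohesive must sets be for one family of disjoint dense clusters to capture all of them, in every graph? What changes if each vertex may join $k$ clusters?*

### 1.1 Our Contributions

**Two sharp thresholds.** We measure the cohesion of a set by its conductance, and by its *closure*, the fraction of wedges centered in the set that close inside it. For sets of constant edge density, the threshold for conductance is exactly $1-1/(4k)$. For sets whose degrees are comparable to their size, the threshold for closure is exactly $1/(16k^2)$. Thus a dense set can send almost three quarters of its volume outside and still be captured by a disjoint family. Hamming graphs show that both thresholds are optimal, even for capturing cliques.

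**RTR sets without separation.** Let $\alpha_k$ be the threshold for capturing all $\alpha$-RTR sets with $k$ clusters per vertex. We prove that $\alpha_2=1/4$, that $\alpha_k\sim(4k)^{-2/3}$, and that $0.361\le\alpha_1\le0.38$. We do not determine $\alpha_1$ exactly.

**A guarantee below the threshold.** For any constant $\alpha>0$, our randomized algorithm captures each *fixed* $\alpha$-RTR set $S$ with probability $1-e^{-\Omega(|S|)}$. Below the threshold, only the demand to capture all sets at once fails.

**An algorithm.** We first find edge-disjoint dense subgraphs. Each vertex then joins one of them at random, roughly in proportion to its degree there. For fixed parameters, the triangle version runs in expected time linear in the graph size plus the cost of listing triangles. All constants are polynomial in the parameters, but the exponents are large. The results are theoretical, and we report no experiments.

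## 2 Related Work

The closest work is [1], which builds on the decomposition of triangle-dense graphs by Gupta, Roughgarden and Seshadhri [2]. We borrow their cleaning step and their way of choosing vertices at distance two from a seed. Both papers remove a cluster's vertices as soon as the cluster is found. We postpone that decision.

Other guarantees for disjoint clusters concern nearly isolated sets. Larsen, Nelson, Nguyen and Thorup [3] recover all well-connected sets of conductance below a very small constant. Sparse-dense decompositions, such as that of Assadi and Wang [4], recover nearly isolated near-cliques. These results match their targets much more closely than ours do, under much stronger hypotheses.

A second line of work allows overlap. Basu and Seshadhri [5] output dense sets that nearly contain every identifiable *triadic cohort*. This is an expanding, triangle-rich subgraph of diameter two in which some vertex satisfies a separation condition. Alon et al. [6] construct dense clusters that contain every clique. Neither guarantee prescribes the number of clusters per vertex, and we know of no earlier threshold in terms of that number.

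Our edge-disjoint subgraphs follow the *dense spots* of Hladký et al. [7]. Letting each vertex pick one of its edge colors is familiar from edge-colored clustering [8], where the objective is a global count of edges. We also use Vitali's greedy covering argument, the Schur test, and the algorithmic local lemma [9, 10].

## 3 The main problem

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. The degree $d_v$ always refers to $G$. For a vertex set or a subgraph, $e(\cdot)$ and $t(\cdot)$ count the edges and triangles inside it. A set $S$ has *edge density* $e(S)/\binom{|S|}{2}$ and *triangle density* $t(S)/\binom{|S|}{3}$. The second never exceeds the first.

**Definition 3.1.** A set $S$ is *$\alpha$-balanced* if $\alpha|S|\le d_v\le|S|/\alpha$ for all $v\in S$. It is *$\alpha$-RTR* [1] if it also has triangle density at least $\alpha$.

**Definition 3.2.** A family $\mathcal T$ of vertex sets has *overlap $k$* if every vertex lies in at most $k$ members. It *$c$-captures* $S$ if $|T\cap S|\ge c|S|$ for some $T\in\mathcal T$.

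Write $\mathrm{vol}(S)=\sum_{v\in S}d_v$. The *conductance* and *closure* of $S$ are
$$\phi(S)=1-\frac{2e(S)}{\mathrm{vol}(S)},\qquad \kappa(S)=\frac{3t(S)}{\sum_{v\in S}\binom{d_v}{2}} .$$
In the next two theorems, $k\ge1$ is an integer and $0<\varepsilon\le1/2$. The constant $c$ is at least a fixed power of $\varepsilon$, and does not depend on $k$ or $G$.

**Theorem 3.3.** *Every graph has a family of overlap $k$, consisting of sets of edge density at least $c$, that $c$-captures every set $S$ with edge density at least $\varepsilon$ and*
$$\phi(S)\le1-\frac1{4k}-\varepsilon .$$
*For fixed $\varepsilon$, the family can be found in expected polynomial time.*

**Theorem 3.4.** *There is a randomized algorithm that outputs a family of $c$-RTR sets of overlap $k$ with the following guarantees.*

*(i) The family always $c$-captures every $\varepsilon$-balanced set $S$ with $\kappa(S)\ge\frac1{16k^2}+\varepsilon$.*

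*(ii) Each fixed $\varepsilon$-RTR set $S$ is $c$-captured with probability at least $1-e^{-c|S|}$.*

*For fixed $\varepsilon$, the expected running time is $O(R+m+n)$, where $R$ is the time to list the triangles of $G$.*

Neither threshold can be improved, and neither is attained.

**Theorem 3.5.** *For every $k\ge1$ and $c>0$ there is a regular graph with the following property. Every family of overlap $k$ whose members have edge density at least $c$ fails to $c$-capture some $\frac1{4k}$-balanced clique $K$ with $\phi(K)<1-\frac1{4k}$ and $\kappa(K)>\frac1{16k^2}$.*

Finally we return to the parameter of [1]. Call $\alpha$ *$k$-capturable* if, for some $c>0$, every graph has a family of $c$-RTR sets of overlap $k$ that $c$-captures all $\alpha$-RTR sets. Let $\alpha_k$ be the infimum of the $k$-capturable values.

**Theorem 3.6.** *For every $k\ge1$,*
$$\frac{\lfloor(4k)^{1/3}\rfloor}{4k}\le\alpha_k\le(4k)^{-2/3}.$$
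*The bounds agree when $4k$ is a cube, so $\alpha_2=1/4$. Moreover, $\alpha_1\ge0.361$, and $0.38$ is $1$-capturable. The algorithm of Theorem 3.4 achieves the upper bounds.*

## 4 The Main Ideas Behind PatchAssign

Consider the rook's graph, whose vertices form a $q\times q$ grid in which every row and column is a clique. Rows and columns are $1/2$-RTR. Outputting the rows shatters every column. Suppose instead that each vertex joins its row or its column by a fair coin. Then every row and column is captured. What gets shattered is the half of a row that joined columns, and this set keeps only a quarter of its volume inside.

The same calculation applies in any graph. Suppose a vertex has a fraction $p$ of its edges in a dense subgraph, and joins that subgraph with probability $p$. It stays away with probability $1-p$, and $p(1-p)\le1/4$. With $k$ choices, the bound becomes $p(1-kp)\le1/(4k)$.

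The dense subgraphs are supplied by the following structure.

**Definition 4.1.** A *patch* $P=(V_P,E_P)$ is a subgraph of $G$, possibly with isolated vertices. For $0<\delta\le1/4$, a *$\delta$-system* is a collection of edge-disjoint patches such that every $V_P$ is $\delta$-balanced and every vertex lies in at most $1/\delta$ patches. An edge in some $E_P$ is a *patch edge*.

Write $n_P=|V_P|$, and let $d_{v,P}$ be the degree of $v$ in $E_P$. Write $y_+=\max(y,0)$. We often use the fact that two intersecting $\delta$-balanced sets have sizes within a factor $\delta^{-2}$ of each other.

> **Algorithm 1: PatchAssign.** The input is a $\delta$-system and an integer $k$.
>
> 1. Discard the patches with $n_P<\delta^{-20}$.
> 2. Call $P$ and $Q$ *linked* if $|V_P\cap V_Q|\ge\delta^9\max(n_P,n_Q)$. Each patch is linked to itself.
> 3. For $v\in V_P$, let $B_v(P)$ be the set of patches that contain $v$ and are linked to $P$. Put $p_{v,P}=\sum_{Q\in B_v(P)}d_{v,Q}/d_v$.
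> 4. For each $v$, scan its patches in nonincreasing order of $p_{v,P}$. Make $P$ a *representative* at $v$ if $B_v(P)$ is disjoint from $B_v(P')$ for all earlier representatives $P'$.
> 5. Each vertex $v$ that lies in a patch independently draws a set $C_v$. With probability $\delta$, it consists of one uniformly random patch containing $v$. Otherwise it consists of at most $k$ representatives, with $P$ included with probability $\min(1,kp_{v,P})$.
> 6. While some patch $P$ is not good (defined below), redraw $C_v$ for all $v\in V_P$.
> 7. Output the sets $T_P=\{v:P\in C_v\}$.

Step 5 is possible because the weights $p_{v,P}$ of the representatives sum to at most $1$. Place disjoint half-open intervals of lengths $\min(1,kp_{v,P})$ in $[0,k)$, and select those that meet $u+\mathbb Z$ for a uniform $u\in[0,1)$. The output has overlap $k$ by construction.

A vertex $v\in V_P$ *abandons* $P$ if $C_v$ contains no patch within two links of $P$. By Step 4, some representative $P'$ at $v$ is within two links of $P$ and has $p_{v,P'}\ge p_{v,P}$. Hence a fresh draw satisfies
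$$\Pr[v\text{ abandons }P]\le x_{v,P}:=\delta+(1-kp_{v,P})_+,\qquad \Pr[v\in T_P]\ge\delta^2. \tag{1}$$
A patch $P$ is *good* if
$$\sum_{\substack{u:\ uv\in E_P\\ u\text{ abandons }P}}\frac1{x_{u,P}}\le d_{v,P}+\delta^2d_v\quad\text{for all }v\in V_P, \tag{2}$$
and
$$e(T_P)\ge\delta^4e(V_P)-\delta^8n_P^2,\qquad t(T_P)\ge\delta^6t(V_P)-\delta^8n_P^3. \tag{3}$$

### 4.1 Challenges in the analysis

The set to be captured is chosen after the random draws, so it can consist of exactly the vertices that abandoned a patch. We handle all such sets together. Condition (2) involves only one sum per vertex, but it certifies an eigenvalue bound that passes to every subset.

A second difficulty is that one dense region may be divided among several overlapping patches. If a vertex sampled these separately, it could spend several of its $k$ choices on the same region, and we would lose the constant $4$. Steps 2–4 pool such patches at each vertex. Merging them globally would not work, since a chain of overlapping patches can be arbitrarily long.

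## 5 Analysis

We use the following form of the local lemma.

**Theorem 5.1** ([9, 10]). *Let $\mathcal B$ be a finite set of events determined by independent random variables. For an event $A$ determined by these variables, let $\Gamma(A)$ be the set of other events of $\mathcal B$ that share a variable with $A$. Suppose that numbers $z_B\in(0,1)$ satisfy $\Pr[B]\le z_B\prod_{B'\in\Gamma(B)}(1-z_{B'})$ for all $B\in\mathcal B$. Repeatedly redraw the variables of an event of $\mathcal B$ that holds, until none holds.*

*Then $B$ is redrawn at most $z_B/(1-z_B)$ times in expectation. Any event $A$ holds at termination with probability at most $\Pr[A]\prod_{B\in\Gamma(A)}(1-z_B)^{-1}$.*

**Lemma 5.2.** *Step 6 redraws each patch $P$ at most $2/n_P^2$ times in expectation. An event determined by $(C_v)_{v\in V_P}$ is at most twice as likely at termination as after Step 5.*

*Proof.* The sum in (2) has at most $d_v$ independent terms in $[0,1/\delta]$. By (1), its mean is at most $d_{v,P}$. By Hoeffding's inequality, (2) fails at $v$ with probability at most $e^{-2\delta^6d_v}\le e^{-2\delta^7n_P}$.

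By (1), $e(T_P)$ and $t(T_P)$ have means at least $\delta^4e(V_P)$ and $\delta^6t(V_P)$. Changing one $C_v$ changes them by at most $n_P$ and $n_P^2$ respectively. By McDiarmid's inequality, each part of (3) fails with probability at most $e^{-2\delta^{16}n_P}$. Since $n_P\ge\delta^{-20}\ge4^{20}$,
$$\Pr[P\text{ is not good}]\le(n_P+2)e^{-2n_P^{1/5}}\le\frac1{2n_P^2}.$$

This event depends only on the draws in $V_P$. Put $z_P=n_P^{-2}$. At most $n_P/\delta$ patches meet $V_P$, and each has at least $\delta^2n_P$ vertices. Their weights $z_Q$ therefore sum to at most $\delta^{-5}/n_P\le1/2$, and so $\prod(1-z_Q)\ge1/2$ over these patches. Apply Theorem 5.1. ∎

Call a subgraph $J$ of $G$ *$\lambda$-thin* if
$$2\sum_{uv\in E(J)}f_uf_v\le\lambda\sum_vd_vf_v^2\qquad\text{for all }f:V\to\mathbb R_{\ge0}.$$
Equivalently, the adjacency matrix of $J$, normalized by the degrees of $G$, has spectral radius at most $\lambda$. The next lemma is the core of the paper.

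**Lemma 5.3.** *Run PatchAssign on a $\delta$-system. Let $S$ be $\delta$-balanced, with $s=|S|\ge\delta^{-22}$.*

*(a) If the output does not $\delta^{24}$-capture $S$, then all but at most $2\delta s^2$ of the patch edges inside $S$ form a $(\frac1{4k}+3\delta)$-thin graph.*

*(b) If $S$ is fixed in advance and contains more than $\delta s^2$ patch edges, then it is $\delta^{24}$-captured with probability at least $1-e^{-\delta^{24}s}$.*

*Proof.* Every patch that meets $S$ has $\delta^2s\le n_P\le s/\delta^2$, so none of them is discarded. Call $P$ *heavy* if $|V_P\cap S|\ge\delta^2s$. Since $\sum_P|V_P\cap S|\le s/\delta$, there are at most $\delta^{-3}$ heavy patches. The number of edges inside $S$ that belong to the other patches is at most
$$\tfrac12\sum_{P\text{ not heavy}}|V_P\cap S|^2\le\tfrac12\delta s^2. \tag{4}$$

(a) We remove two kinds of vertices from $S$.

First remove each vertex that lies in two heavy patches that are not linked. Two such patches share fewer than $\delta^9\cdot s/\delta^2$ vertices, and there are at most $\delta^{-6}/2$ pairs. This removes at most $\delta s/2$ vertices.

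Next remove each vertex that lies in some $T_Q$ with $Q$ within two links of a heavy patch. A patch $P$ is linked to at most $\delta^{-10}$ patches, because $\sum_Q|V_P\cap V_Q|\le n_P/\delta$. So there are at most $\delta^{-23}$ such $Q$. As $S$ is not captured, each $T_Q$ contains fewer than $\delta^{24}s$ of its vertices. This removes at most $\delta s$ vertices.

Let $S_0$ be what remains, and let $J$ consist of the edges of heavy patches inside $S_0$. By (4), $J$ omits at most $2\delta s^2$ of the patch edges inside $S$. Every vertex of $S_0$ abandons all the heavy patches that contain it.

Fix $f\ge0$. For an edge $uv$ of $J$ that lies in $E_P$,
$$2f_uf_v\le\frac{x_{v,P}}{x_{u,P}}f_v^2+\frac{x_{u,P}}{x_{v,P}}f_u^2 .$$
Summing over $J$ and applying (2) gives
$$2\sum_{uv\in E(J)}f_uf_v\le\sum_{v\in S_0}f_v^2\sum_{\substack{P\text{ heavy}\\ v\in V_P}}x_{v,P}\,(d_{v,P}+\delta^2d_v). \tag{5}$$

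Fix $v\in S_0$, and let $p\le1$ be the fraction of its edges that belong to heavy patches. The heavy patches containing $v$ are pairwise linked. Each of them therefore has $p_{v,P}\ge p$, and so $x_{v,P}\le\delta+(1-kp)_+$. There are at most $1/\delta$ of them. Hence the inner sum in (5) is at most
$$\bigl(\delta+(1-kp)_+\bigr)(p+\delta)\,d_v\le\bigl(p(1-kp)_++3\delta\bigr)d_v\le\Bigl(\frac1{4k}+3\delta\Bigr)d_v .$$

(b) By (4), some patch $P$ is heavy. After Step 5, $|T_P\cap S|$ is a sum of independent indicators with mean at least $\delta^4s$. By the Chernoff bound and Lemma 5.2, it is below $\delta^4s/2$ at termination with probability at most $2e^{-\delta^4s/8}\le e^{-\delta^{24}s}$. ∎

Thin graphs have few edges and few triangles, even when the degrees are unequal.

**Lemma 5.4.** *Let $J$ be a $\lambda$-thin graph on a vertex set $S$. Then*
$$2e(J)\le\lambda\,\mathrm{vol}(S),\qquad 6t(J)\le\lambda^2\sum_{v\in S}d_v^2 .$$
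*Every adjacency eigenvalue of $J$ has absolute value at most $\lambda\max_{v\in S}d_v$.*

*Proof.* For the edge bound, take $f$ to be the indicator of $S$. For the eigenvalue bound, take $f$ to be the entrywise absolute value of an eigenvector.

For a triangle $uvw$, the three cyclic shifts of $d_v^{1/2}(d_ud_w)^{-1/4}$ have product $1$, so their sum is at least $3$. Hence
$$6t(J)\le\sum_vd_v^{1/2}\cdot2\!\!\sum_{\substack{uw\in E(J)\\u,w\in N_J(v)}}\!\!(d_ud_w)^{-1/4}\le\lambda\sum_v\sum_{u\in N_J(v)}(d_ud_v)^{1/2}\le\lambda^2\sum_{v\in S}d_v^2 .$$
The second inequality is thinness with $f_u=d_u^{-1/4}$ on $N_J(v)$ and zero elsewhere. The third is thinness with $f_u=d_u^{1/2}$ on $S$. ∎

### 5.1 The triangle-rich case

We need a system that accounts for almost all triangles of every balanced set. The *$r$-core* of a graph is what remains after repeatedly deleting vertices of degree less than $r$.

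**Lemma 5.5.** *Let $0<\eta\le1/10$ and $\delta=\eta^{25}$. Every graph has a $\delta$-system with $t(V_P)\ge\delta n_P^3$ for all $P$, and with the following property. In any set of $s$ vertices of degree at most $\Delta$, at most $\eta\Delta s^2+\eta\Delta^2s$ triangles contain an edge that is not a patch edge.*

*Proof.* **Construction.** Clean $G$ as in [1]: while some edge $uv$ lies in fewer than $\eta(d_u+d_v)$ remaining triangles, delete it. Call the result $H$. An edge $uv$ lies in at most $\min(d_u,d_v)$ triangles, so vertices adjacent in $H$ have degrees within a factor $1/\eta$.

Mark all edges of $H$ unused, and process the non-isolated vertices $w$ of $H$ in any order. Put $d=d_w$, and take the $\eta d$-core of the graph of unused edges inside $N_H(w)$. If the core is nonempty, create a patch $P$ as follows.

Let $E_P$ and $C$ be the edges and vertices of the core, and mark $E_P$ used. Let $t_u$ be the number of edges of $E_P$ that form a triangle of $H$ with $u$. Put
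$$U=\{u:\sqrt{t_u}\ge\eta^5d/2\},\qquad V_P=C\cup U .$$

**Density and balance.** We have $|E_P|\ge\eta^2d^2/2$, and each of these edges lies in at least $2\eta^2d$ triangles of $H$. So $\sum_ut_u\ge\eta^4d^3$. As in [1, 2],
$$\sum_u\sqrt{t_u}\le\sum_u|N_H(u)\cap C|\le d^2/\eta .$$
It follows that $|U|\le2d/\eta^6$ and $\sum_{u\notin U}t_u\le\eta^4d^3/2$. Therefore
$$\eta d\le n_P\le3d/\eta^6,\qquad t(V_P)\ge\eta^4d^3/6\ge\delta n_P^3 .$$
Every vertex of $V_P$ is within distance two of $w$ in $H$, so its degree lies in $[\eta^2d,d/\eta^2]$. Thus $V_P$ is $\delta$-balanced.

**Overlap.** If $v\in C$, then $E_P$ contains at least $\eta^2d_v$ edges at $v$. If $v\in U$, then $E_P$ contains at least $\eta^{14}d_v^2/4$ edges inside $N(v)$. The sets $E_P$ are disjoint, so $v$ lies in at most $\eta^{-2}+2\eta^{-14}\le1/\delta$ patches.

**Lost triangles.** Cleaning deletes at most $s^2/2$ edges of the given set, and each deletion destroys fewer than $2\eta\Delta$ triangles. After $w$ is processed, at most $\eta d_w^2$ unused edges remain inside $N_H(w)$. Charge each triangle of $H$ with an unused edge to the vertex opposite that edge. The given set then receives at most $\eta\Delta^2s$ charges. ∎

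The algorithm of Theorem 3.4 uses the parameters
$$\gamma=\varepsilon^3/10,\qquad\eta=\varepsilon^5/30,\qquad\delta=\eta^{25},\qquad c=\delta^{24}.$$
It builds the system of Lemma 5.5 and runs PatchAssign. It then adds a maximal family of vertex-disjoint triangles among the uncovered vertices of degree at most $\delta^{-23}$.

**Lemma 5.6.** *The output consists of $c$-RTR sets and has overlap $k$. Suppose that $S$ is $\varepsilon$-balanced, contains a triangle, and is not $c$-captured. Then $s=|S|\ge\delta^{-22}\ge1/\gamma$, and $G[S]$ has a $(\frac1{4k}+\gamma)$-thin subgraph $J$ with $t(J)\ge t(S)-\gamma s^3$.*

*Proof.* By (3), $t(T_P)\ge(\delta^7-\delta^8)n_P^3\ge\delta^8n_P^3$. So $\delta^3n_P\le|T_P|\le n_P$, and $T_P$ is $\delta^8$-RTR. The added triangles are $\delta^{23}$-RTR, and they are disjoint from all other output sets.

If $s<\delta^{-22}$, then all degrees in $S$ are at most $\delta^{-23}$. By maximality, a triangle of $S$ meets an output set, and that one vertex is enough to $c$-capture $S$. So $s\ge\delta^{-22}$.

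Take $J$ from Lemma 5.3(a). By Lemma 5.5 with $\Delta=s/\varepsilon$, it misses at most $2\eta s^3/\varepsilon^2+2\delta s^3\le\gamma s^3$ triangles of $S$. ∎

*Proof of Theorem 3.4.* (i) Suppose that such a set $S$ is not captured. Put $\Sigma=\sum_{v\in S}d_v^2$, so that $\Sigma\ge\varepsilon^2s^3$. Lemmas 5.4 and 5.6 give
$$6t(S)\le\Bigl(\frac1{4k}+\gamma\Bigr)^2\Sigma+6\gamma s^3\le\Bigl(\frac1{16k^2}+\frac{7\gamma}{\varepsilon^2}\Bigr)\Sigma .$$
All degrees in $S$ are at least $\varepsilon/\gamma$, so $\sum_{v\in S}d_v(d_v-1)\ge(1-\gamma/\varepsilon)\Sigma$. Using $\kappa(S)\le1$, we obtain
$$\kappa(S)\le\frac1{16k^2}+\frac{8\gamma}{\varepsilon^2}<\frac1{16k^2}+\varepsilon,$$
a contradiction.

(ii) If $s<\delta^{-22}$, then $S$ is always captured, by Lemma 5.6. Otherwise $t(S)\ge\varepsilon s^3/7$. By Lemma 5.5, at most $\varepsilon^3s^3/15$ of these triangles contain an edge that is not a patch edge. So at least $\varepsilon s^3/10$ of them consist of patch edges, and $S$ contains more than $\delta s^2$ patch edges. Apply Lemma 5.3(b).

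The running time is proved in §5.5. ∎

### 5.2 The conductance case

A dense set need not contain triangles, so here we use a different system.

**Lemma 5.7.** *Let $0<\xi\le1/10$ and $\delta=\xi^{10}$. In polynomial time one can find a $\delta$-system with $e(V_P)\ge\delta n_P^2$ for all $P$, such that every $\xi$-balanced set $S$ contains fewer than $\xi|S|^2$ edges that are not patch edges.*

*Proof.* Mark all edges unused, and process each non-isolated vertex $w$ in turn. Put $d=d_w$. Let $F_w$ be the graph of currently unused edges that have an endpoint in $N(w)$ and have both endpoint degrees in $[\xi^2d,d/\xi^2]$. If the $(\xi^3d/2)$-core of $F_w$ is nonempty, make it a patch and mark its edges used. From then on, $F_w$ has no subgraph of minimum degree at least $\xi^3d/2$.

The graph $F_w$ has at most $d^2/\xi^2$ edges, so the patch satisfies $\xi^3d/2\le n_P\le4d/\xi^5$. Hence it is $\delta$-balanced, and $e(V_P)\ge\xi^3dn_P/4\ge\delta n_P^2$. It uses at least $\xi^5d_v/2$ edges at each of its vertices $v$, so a vertex lies in at most $2/\xi^5\le1/\delta$ patches.

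Suppose that a $\xi$-balanced set of size $s$ ends with at least $\xi s^2$ unused edges. These edges contain a subgraph of minimum degree at least $\xi s$. Let $w$ be a vertex of that subgraph. At least $\xi^2s^2/2$ of the subgraph's edges have an endpoint in $N(w)$, and all of those lie in $F_w$. They contain a subgraph of minimum degree at least $\xi^2s/2\ge\xi^3d_w/2$, a contradiction. ∎

*Proof of Theorem 3.3.* Apply Lemma 5.7 with $\xi=\varepsilon^4/100$ and run PatchAssign. Add the edges of a maximal matching on the uncovered vertices, as sets of size two. By (3), all output sets have edge density at least $\delta^6$.

Let $S$ be as in the theorem, with $s=|S|$. Its density and conductance give
$$\varepsilon s^2/2\le2e(S)\le\mathrm{vol}(S)\le s^2/\varepsilon .$$
Obtain $S'$ from $S$ by removing the vertices of degree below $\xi s$ or above $\varepsilon s/(2\xi)$. There are at most $2\xi s/\varepsilon^2$ vertices of the second kind, so at most $3\xi s^2/\varepsilon^2=0.03\,\varepsilon^2s^2$ edges are lost. Thus $|S'|^2\ge2e(S')\ge\varepsilon s^2/4$. It follows that $|S'|\ge\varepsilon s/2$, and that $S'$ is $\xi$-balanced.

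We claim that $S'$ is $\delta^{24}$-captured. This proves the theorem with $c=\varepsilon\delta^{24}/2$.

If $|S'|<\delta^{-22}$, the claim holds because every edge meets an output set. Otherwise, suppose the claim fails. Lemmas 5.3(a) and 5.7 give a $(\frac1{4k}+3\delta)$-thin subgraph $J$ of $G[S']$ with $e(J)\ge e(S)-0.05\,\varepsilon^2s^2$. By Lemma 5.4,
$$2e(S)\le\Bigl(\frac1{4k}+3\delta\Bigr)\mathrm{vol}(S)+0.1\,\varepsilon^2s^2\le\Bigl(\frac1{4k}+3\delta+0.2\,\varepsilon\Bigr)\mathrm{vol}(S).$$
This contradicts $\phi(S)\le1-\frac1{4k}-\varepsilon$. ∎

### 5.3 The thresholds are optimal

Let $G_{k,q}$ be the Hamming graph on $\{1,\dots,q\}^{2k}$, in which two points are adjacent if they differ in exactly one coordinate. It is regular of degree $D=2k(q-1)$. Its axis-parallel lines are cliques of size $q$, and two lines share at most one point. Each vertex lies on $2k$ lines, and a family of overlap $k$ lets it serve only about half of them.

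**Lemma 5.8.** *Fix integers $k,j\ge1$ and $0<c\le1$, and let $q$ be sufficiently large. Let $\mathcal T$ be a family of overlap $k$ in $G_{k,q}$ whose members have edge density at least $c$. Then there are $j$ disjoint cliques, each of size $\lceil q/2\rceil+2$, such that no subset of their union with at least $q/2$ vertices is $c$-captured.*

*Proof.* Every $T\in\mathcal T$ has $|T|\le D/c+1\le Cq$, where $C=3k/c$. Put $\zeta=c/(8j)$, and call a line $\ell$ *long in $T$* if $|T\cap\ell|\ge\zeta q$. Any $h$ distinct lines satisfy
$$\sum_{i=1}^h|T\cap\ell_i|\le|T|+\binom h2 .$$
Taking $h=\lceil2C/\zeta\rceil$ shows that, for large $q$, fewer than $h$ lines are long in $T$. If any line is long in $T$, then $|T|\ge\zeta q$. So, for large $q$,
$$\sum_{\ell\text{ long in }T}|T\cap\ell|\le(1+\zeta)|T| .$$

Let $Y_\ell$ be the union of the sets $T\cap\ell$ over all $T$ in which $\ell$ is long. Since the overlap is $k$, we have $\sum_\ell|Y_\ell|\le(1+\zeta)kn$. There are $2kn/q$ lines, so in some direction the average of $|Y_\ell|$ is at most $(1+\zeta)q/2$. By Markov's inequality, at least a $\zeta/(1+2\zeta)$ fraction of the lines in that direction have $|Y_\ell|\le(\frac12+\zeta)q$. For large $q$, we can choose $j$ such lines.

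On each chosen line, select $\lceil q/2\rceil+2$ points, of which at most $\zeta q+3$ lie in $Y_\ell$. Whether or not $\ell$ is long in $T$, the set $T$ contains at most $2\zeta q$ of these points. So $T$ meets the union of the $j$ cliques in at most $2j\zeta q=cq/4$ points. ∎

*Proof of Theorem 3.5.* We may assume $c\le1$. Apply Lemma 5.8 with $j=1$. The clique $K$ has size $r$ with $r-2\ge q/2>D/(4k)$. So it is $\frac1{4k}$-balanced, and
$$\phi(K)=1-\frac{r-1}D<1-\frac1{4k},\qquad\kappa(K)=\frac{(r-1)(r-2)}{D(D-1)}>\frac1{16k^2}.\qquad∎$$

### 5.4 The threshold for RTR sets

*Proof of Theorem 3.6.* **Lower bounds.** Take $j=\lfloor(4k)^{1/3}\rfloor$ in Lemma 5.8, and let $S$ be the union of the cliques. As $q\to\infty$, we have $|S|/D\to j/(4k)\le1$. The triangle density of $S$ is at least $1/j^2-o(1)$, and $1/j^2\ge j/(4k)$. So for every $\alpha<j/(4k)$ and every $c$, the set $S$ is $\alpha$-RTR and not $c$-captured once $q$ is large.

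For $k=1$, take $j=2$ instead. Let $S$ consist of one clique and $\lfloor0.222q\rfloor$ vertices of the other. Then $|S|/D\to0.361$, and the triangle density is at least
$$\frac{0.25^3+0.111^3}{0.361^3}-o(1),$$
which exceeds $0.361$ for large $q$. Hence $\alpha_1\ge0.361$.

**The general upper bound.** Run the algorithm of Theorem 3.4 with $\varepsilon\le\alpha$. Suppose that an $\alpha$-RTR set $S$ of size $s$ is not captured. Take $J$ from Lemma 5.6, and put $\tau=6t(J)/s^3$. Since $s\ge1/\gamma$,
$$\tau\ge\alpha(1-3/s)-6\gamma\ge\alpha-9\gamma. \tag{6}$$
On the other hand, Lemma 5.4 gives $\tau\le(\frac1{4k}+\gamma)^2/\alpha^2$. If $\alpha^3>1/(16k^2)$, these bounds are incompatible for small $\varepsilon$.

**The value $0.38$.** Let $k=1$, $\alpha=0.38$ and $\varepsilon=1/25$. Then (6) gives $\tau>0.3799$.

Let $A$ be the adjacency matrix of $J$ on $S$, and put $\rho=2e(J)/s^2$. By Lemma 5.4, the eigenvalues $\mu_i$ of $A/s$ satisfy $|\mu_i|\le\mu:=0.658$. Also $\sum\mu_i^2=\rho$ and $\sum\mu_i^3=\tau$.

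*Case 1, $\rho\le0.64$.* The numbers $\mu_i^2$ lie in $[0,\mu^2]$, and their sum is at most $0.64<2\mu^2$. By convexity of $y\mapsto y^{3/2}$,
$$\tau\le\mu^3+(0.64-\mu^2)^{3/2}<0.3792 .$$

*Case 2, $\rho>0.64$.* We use Goodman's counting argument. Expanding
$$\sum_{u,v,w\in S}(1-A_{uv})(1-A_{vw})(1-A_{wu})\ge0$$
gives $\tau\le1-3\rho+3\|A\mathbf 1\|^2/s^3$. Since $\|A\mathbf 1\|^2\le\mu^2s^3$, we get $\tau\le1-1.92+3\mu^2<0.379$.

Both cases contradict $\tau>0.3799$. ∎

### 5.5 Running time

Fix $\varepsilon$. Each vertex lies in $O(1)$ patches. So Steps 1–5 of PatchAssign take $O(m+n)$ time, by scanning the patch lists of the vertices.

Testing whether $P$ is good takes $O(n_P^3)$ time. After redrawing $P$, we retest the $O(n_P)$ patches that meet it. Each has size $O(n_P)$, so this takes $O(n_P^4)$ time. By Lemma 5.2, the expected cost of all redraws of $P$ is $O(n_P^2)$. PatchAssign therefore runs in expected time $O(m+n+\sum_Pn_P^3)$, which is polynomial. This gives the time bound in Theorem 3.3.

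For Theorem 3.4, list the triangles once and index them by vertex and by edge. Cleaning deletes each edge and each triangle at most once. The core at $w$ is computed in time linear in $d_w$ and the number of triangles at $w$. The numbers $t_u$ are computed by scanning the triangles on $E_P$, and each edge is scanned for at most one patch. The final family of triangles takes one more pass over the list. Lastly, each triangle lies inside at most $1/\delta$ of the sets $V_P$, so
$$\sum_Pn_P^3\le\frac1\delta\sum_Pt(V_P)\le\frac{t(G)}{\delta^2}=O(R).$$
The total expected time is $O(R+m+n)$.

## 6 Conclusion and Future Directions

Overlaps between dense sets obstruct capture only on one side of an explicit threshold. For both conductance and closure, proportional assignment gets arbitrarily close to that threshold, and Hamming graphs are the extremal examples. Two questions remain.

- *The value of $\alpha_1$.* It lies in $[0.361,0.38]$. The triangle bound in Lemma 5.4 is tight for unions of equal cliques, and at $k=1$ the critical set size falls between one clique and two. Closing the gap appears to need a finer extremal inequality.
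- *The captured fraction.* Our constant $c$ is a large power of $\varepsilon$. What is the best trade-off between the captured fraction, the density of the clusters, and the distance from the threshold?
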